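\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
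\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of the Implicit Bias of Benign Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear predictor can fit noisy labels exactly when its inputs have a high-dimensional component that is nearly orthogonal across examples. Shamir (2022) identified what the predictor then learns on the remaining coordinates: the max-margin predictor asymptotically minimizes a weighted squared hinge loss, and the min-norm interpolator minimizes a weighted square loss. We give a self-contained proof of the classification theorem in about one page. It consists of a two-sided bound on the norm of the predictor, a Gaussian averaging step, and a first-moment computation. It needs no perturbation theory for matrix inverses or quadratic programs, no covering argument, and fewer hypotheses than the original. The same norm bound gives the regression theorem in one paragraph. For regression, and for classification with label noise, the argument also weakens the required dimension in the basic Gaussian example from $d\gg m^3\log d$ to $d\gg m$, where $m$ is the sample size.
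\end{abstract}

\section{Introduction}

Predictors that fit noisy training data exactly can still be nearly optimal on new data, a phenomenon called benign overfitting \citep{bartlett2020}. In the standard linear model for it, each input $\bx\in\reals^d$ consists of $k$ coordinates $\bx_{|k}$ with a generic distribution, followed by $d-k$ coordinates $\bx_{|d-k}$ that are nearly orthogonal from one example to the next. The second block absorbs the training errors and has almost no effect on new examples. Whether overfitting is benign therefore depends on what is learned on the first block.

\citet{shamir2022} determined this without assuming Gaussian inputs or a model for the labels. His main theorem (Thm.~4 there) says that the first $k$ coordinates of the max-margin predictor asymptotically minimize
\[
\bv~\mapsto~\E\left[\frac{[1-y\bx_{|k}^\top\bv]_+^2}{\norm{\bx_{|d-k}}^2}\right]~,
\]
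and that the other coordinates do not matter in the limit. Its companion (Thm.~2 there) is the analogue for min-norm regression, with the square loss in the numerator.

The original proof of the main theorem has a deterministic half and a probabilistic half. The first rewrites the problem as a quadratic program in a Gram matrix and proves a perturbation lemma for such programs, which rests on a perturbation lemma for matrix inverses. The second invokes uniform convergence through a covering argument, confines the predictor to a compact set, and then compares it with a reference vector that must be nearly optimal for all large $d$ at once. Regression is treated separately, through the closed form of the interpolator and the Woodbury identity.

We show that much less is needed:
\begin{itemize}[leftmargin=*]
\item We replace the deterministic half by upper and lower bounds on a single number, the norm of the predictor (\lemref{lem:norm}). Both are read directly off the constraints, and their proof is the same for classification and regression.
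\item We prove the main theorem in full (\thmref{thm:main}). Averaging the loss over a Gaussian perturbation replaces the covering argument by one use of the Cauchy--Schwarz inequality (\lemref{lem:smooth}). Taking an expectation then finishes the proof, and the hypothesis that a common reference vector exists becomes unnecessary. None of the estimates involves $k$.
\item Each with one more paragraph, we obtain versions for noisy labels (\thmref{thm:noise}) and for regression (\thmref{thm:regression}) in which the near-orthogonality condition is weaker by a factor of the sample size. For these settings, this answers the question about milder scalings of the dimension raised in the discussion section of \citet{shamir2022}.
\end{itemize}

\secref{sec:prelim} sets up notation, \secref{sec:classification} treats classification, \secref{sec:regression} treats regression, and \secref{sec:discussion} discusses limitations. Complete proofs are in Appendix~\ref{app:proofs}. The proof of the main theorem is Appendices~\ref{app:norm}--\ref{app:main}, and it uses no result from the works cited here.

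\subsection{Related Work}

The closest work is \citet{shamir2022}. Besides the statements, we take from it the rescaling of examples by $\norm{\bx_{|d-k}}$, the idea of bounding the first $k$ coordinates by comparison with an empirical minimizer, and the way a norm bound disposes of the last $d-k$ coordinates. We know of no other proof of its main theorem in the same generality.

The ideas behind \lemref{lem:norm} have several precedents. Giving each example its own orthogonal coordinate, which converts squared hinge errors into squared norm, is a device used by \citet{freund1999}. In regression, the corresponding effect is known as self-induced regularization \citep{bartlett2021,lecue2022}. \citet{zhou2022} bound the norm of an interpolator by fitting the residuals of a reference predictor with the high-dimensional block, and treat the square and squared hinge losses together. Their analysis needs Gaussian inputs, and uses the Gaussian minimax theorem and VC theory. For such inputs it already allows mild scalings of the dimension, and it covers covariance structures that we do not. \citet{zhou2023} also consider a conditionally Gaussian second block. More recently, \citet{barzilai2026} and \citet{adamczak2026} analyzed well-specified regression under non-Euclidean norms. The former explicitly compare the cost of fitting a residual with its Euclidean length, from above and below, using duality.

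\lemref{lem:smooth} is an elementary instance of the PAC-Bayesian method. Gaussian perturbations of a linear predictor were used by \citet{langford2002}, \citet{audibert2011} and \citet{oliveira2013}, and \citet{nakakita2024} applied the method to obtain a dimension-free uniform law for the logistic loss. Changing measure by the Cauchy--Schwarz or H\"older inequality appears in \citet{begin2016} and \citet{alquier2018}. Our contribution is the observation that the simplest forms of these ideas suffice for Shamir's theorems, under weaker hypotheses.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We split inputs as $\bx=(\bx_{|k},\bx_{|d-k})$ and predictors as $\bw=(\bv,\bu)$, where $\bx_{|k},\bv\in\reals^k$. We write $[t]_+=\max\{0,t\}$, and $\norm{\cdot}$ is the Euclidean or spectral norm. For each $d$, the training set consists of $m=m_d$ i.i.d.\ examples $(\bx_i,y_i)$ from a distribution $\Dcal_d$, and $m_d\to\infty$. All limits are as $d\to\infty$, and $\pto$ denotes convergence in probability. We use $\E_d$ for expectation over a fresh example, $\hat{\E}$ for the average over the training set, and $\E$ for expectation over the training set. As is implicit in the weighted losses, $\bx_{|d-k}\neq\zero$ almost surely. Let
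\[
\Sigma_d=\E_d[\bx_{|d-k}\bx_{|d-k}^\top]~,
\]
and let $E$ be the $m\times m$ Gram matrix of the vectors $\bx_{i|d-k}$ with its diagonal set to zero. (For classification, \citet{shamir2022} multiplies $E_{i,j}$ by $y_iy_j$, which does not change $\norm{E}$.)

\textbf{The two predictors.} In classification, $y\in\{-1,+1\}$, and $\bw$ is \emph{feasible} if $y_i\bx_i^\top\bw\geq1$ for all $i$. In regression, $y\in\reals$, and $\bw$ is feasible if $\bx_i^\top\bw=y_i$ for all $i$. In both cases $\hat{\bw}=(\hat{\bv},\hat{\bu})$ denotes the feasible vector of least norm. It is called the max-margin predictor and the min-norm predictor, respectively.

\textbf{Rescaled examples and weighted losses.} Define
\begin{align*}
(\ba,\bq,b)&=\frac{(y\bx_{|k},\,y\bx_{|d-k},\,1)}{\norm{\bx_{|d-k}}}~, & r(\bv)&=[b-\ba^\top\bv]_+ &&\text{in classification,}\\
(\ba,\bq,b)&=\frac{(\bx_{|k},\,\bx_{|d-k},\,y)}{\norm{\bx_{|d-k}}}~, & r(\bv)&=b-\ba^\top\bv &&\text{in regression.}
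\end{align*}
The $i$-th constraint then reads $\bq_i^\top\bu\geq b_i-\ba_i^\top\bv$, with equality in regression. The weighted loss, its empirical version and its optimal value are
\[
g_d(\bv)=\E_d[r(\bv)^2]~,\qquad \hat{g}(\bv)=\hat{\E}[r(\bv)^2]~,\qquad g_d^*=\inf_{\bv}g_d(\bv)~.
\]
Finally, let $Q$ be the matrix whose rows are the unit vectors $\bq_i$. The matrix $QQ^\top-I$ is $E$ multiplied on both sides by a diagonal matrix with entries $\pm1/\norm{\bx_{i|d-k}}$, so
\begin{equation}\label{eq:eps}
\epsilon~:=~\norm{QQ^\top-I}~\leq~\frac{\norm{E}}{\min_i\norm{\bx_{i|d-k}}^2}~.
\end{equation}

\section{Linear Binary Classification}\label{sec:classification}

\subsection{A Deterministic Norm Bound}

Once $\bv$ is chosen, the vector $Q\bu$ has to cover the residuals that $\bv$ leaves on the training set, whose squares sum to $m\hat{g}(\bv)$. The rows of $Q$ are nearly orthonormal, so a squared norm $\norm{\bu}^2$ of about $m\hat{g}(\bv)$ is both necessary and sufficient. The resulting inequality is all that we will use about $\hat{\bw}$.

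\begin{lemma}\label{lem:norm}
In both classification and regression, if $\epsilon\leq\frac12$, then $\hat{\bw}$ exists, and for every $\bv\in\reals^k$,
\[
\norm{\hat{\bv}}^2+m\hat{g}(\hat{\bv})~\leq~(1+\epsilon)\norm{\hat{\bw}}^2~\leq~2\norm{\bv}^2+(1+4\epsilon)\,m\hat{g}(\bv)~.
\]
\end{lemma}

The choice $\bv=\zero$ already controls the effect of the last $d-k$ coordinates:
\begin{equation}\label{eq:tail}
\E_d\left[(\bx^\top\hat{\bw}-\bx_{|k}^\top\hat{\bv})^2\right]~=~\hat{\bu}^\top\Sigma_d\hat{\bu}~\leq~\norm{\Sigma_d}\cdot\norm{\hat{\bw}}^2~\leq~3m\norm{\Sigma_d}\cdot\hat{g}(\zero)~.
\end{equation}

\subsection{Asymptotic Characterization of the Max-margin Predictor}

We work under the following conditions.

\begin{assumption}\label{as:class}
For some constant $c>0$ independent of $d$:
\begin{enumerate}
\item $\sup_d\E_d\left[\frac{1+\norm{\bx_{|k}}^4}{\norm{\bx_{|d-k}}^4}\right]<\infty$.
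\item With probability tending to $1$, $\min_i\norm{\bx_{i|d-k}}\geq1/c$.
\item $m\norm{E}\pto0$.
\item $m\norm{\Sigma_d}\to0$.
\item With probability tending to $1$, $\hat{g}$ has a minimizer of norm at most $c$.
\end{enumerate}
\end{assumption}

Each condition follows from the one with the same number in Assumption~2 of \citet{shamir2022}. That assumption further requires the existence of $\hat{\bw}$, an upper bound on $\max_i\norm{\bx_{i|d-k}}$, and a sixth condition, $\inf_{\bv}\limsup_d(g_d(\bv)-g_d^*)=0$. We need none of these, so the next theorem contains his Thm.~4.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:class}, the max-margin predictor $\hat{\bw}=(\hat{\bv},\hat{\bu})$ exists with probability tending to $1$, and
\[
g_d(\hat{\bv})-\inf_{\bv}g_d(\bv)\pto0\qquad\text{and}\qquad\E_d\left[(\bx^\top\hat{\bw}-\bx_{|k}^\top\hat{\bv})^2\right]\pto0~.
\]
This remains true if $k$ varies with $d$.
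\end{theorem}

The idea is as follows. Applied at the minimizer from condition~5, \lemref{lem:norm} shows at once that $\hat{\bv}$ is bounded and that it minimizes $\hat{g}$ up to $O(1/m)$. It remains to pass from $\hat{g}$ to $g_d$, although $\hat{\bv}$ depends on the sample. Adding a small Gaussian vector to $\hat{\bv}$ cannot decrease $g_d$ on average, and barely increases $\hat{g}$. Moreover, all Gaussians of a given variance with bounded means are comparable to the one centered at the origin. That one does not depend on the sample, so a variance computation applies to it. This gives the following bound.

\begin{lemma}\label{lem:smooth}
Suppose that $\E_d[(b^2+\norm{\ba}^2)^2]\leq M^2$. For $B>0$, let $\Delta_B=\sup_{\norm{\bv}^2\leq B}\,[g_d(\bv)-\hat{g}(\bv)]_+$. Then for every $\sigma\in(0,1]$,
\[
\E[\Delta_B]~\leq~M\left(\sigma^2+e^{B/(2\sigma^2)}\sqrt{3/m}\right)~.
\]
In particular, if $B$ and $M$ do not depend on $d$, then $\E[\Delta_B]\to0$.
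\end{lemma}

\begin{remark}[The original deterministic bound]
Thm.~3 of \citet{shamir2022} is not needed here, but it also follows. Let $F(\bv)$ be the least $\norm{\bu}^2$ for which $(\bv,\bu)$ is feasible, so that $\hat{\bv}$ minimizes $\norm{\bv}^2+F(\bv)$. By \eqref{eq:necessary} and \eqref{eq:sufficient} in the appendix, $F(\bv)=(1+\epsilon_{\bv})\,m\hat{g}(\bv)$ with $|\epsilon_{\bv}|\leq2\epsilon$. By \eqref{eq:eps}, $2\epsilon$ is at most the parameter $\epsilon_0$ of that theorem. Its bound on $\hat{\bu}$ follows from $\norm{\hat{\bw}}^2\leq3m\hat{g}(\zero)$.
\end{remark}

\subsection{Implications for Classification with Label Noise}

The factor $m$ in condition~3 serves only to keep $\hat{\bv}$ bounded. If the loss grows in every direction, this factor can be dropped, along with condition~5.

\begin{theorem}\label{thm:noise}
Suppose that conditions 1, 2 and 4 of Assumption~\ref{as:class} hold and that $\norm{E}\pto0$. Suppose also that for some $\lambda>0$, we have $g_d(\bv)\geq\lambda\norm{\bv}^2$ for all $d$ and $\bv$. Then the conclusions of \thmref{thm:main} hold.
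\end{theorem}

The growth condition holds whenever labels are flipped independently with a fixed probability $p\in(0,\frac12]$ and the smallest eigenvalue of $\E_d[\ba\ba^\top]$ is bounded away from zero. Indeed, $(1-p)[1-t]_+^2+p[1+t]_+^2\geq pt^2$ for all $t$, so $g_d(\bv)\geq p\,\bv^\top\E_d[\ba\ba^\top]\bv$. In particular, it holds for the noisy distributions to which \citet[Sec.~5.3]{shamir2022} applies his characterization.

\section{Linear Regression with the Square Loss}\label{sec:regression}

In regression $\hat{g}$ is quadratic, and \lemref{lem:smooth} is not needed. Write $H_d=\E_d[\ba\ba^\top]$.

\begin{assumption}\label{as:reg}
For some constant $c>0$ independent of $d$:
\begin{enumerate}
\item $\sup_d\E_d\left[y^2+\norm{b\ba}^2+\norm{\ba}^4\right]<\infty$ and $\inf_d\lambda_{\min}(H_d)>0$.
\item With probability tending to $1$, $\min_i\norm{\bx_{i|d-k}}\geq1/c$.
\item $\norm{E}\pto0$.
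\item $m\norm{\Sigma_d}\to0$.
\end{enumerate}
\end{assumption}

This follows from Assumption~1 of \citet{shamir2022}, whose last two conditions are the stronger $m\norm{E}\pto0$ and $m^2\norm{\Sigma_d}\to0$. The next theorem therefore contains his Thm.~2.

\begin{theorem}\label{thm:regression}
Under Assumption~\ref{as:reg}, the min-norm predictor $\hat{\bw}=(\hat{\bv},\hat{\bu})$ exists with probability tending to $1$, and
\[
\left\|\hat{\bv}-\left(\E_d\left[\frac{\bx_{|k}\bx_{|k}^\top}{\norm{\bx_{|d-k}}^2}\right]\right)^{-1}\E_d\left[\frac{y\bx_{|k}}{\norm{\bx_{|d-k}}^2}\right]\right\|\pto0
\quad\text{and}\quad
\E_d\left[(\bx^\top\hat{\bw}-\bx_{|k}^\top\hat{\bv})^2\right]\pto0~.
\]
\end{theorem}

To see what the weaker conditions gain, we revisit Example~1 of \citet{shamir2022}, which is stated there for $m^3\log(d)/d\to0$.

\begin{example}
Let $(\bx_{|k},y)$ have a fixed distribution with finite fourth moments and $\E_d[\bx_{|k}\bx_{|k}^\top]$ positive definite. Let $\bx_{|d-k}\sim\Ncal(\zero,I/n)$ be independent of it, where $n=d-k\geq5$. Assume only that $m/d\to0$.

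The moment and eigenvalue conditions hold because $\E_d[\norm{\bx_{|d-k}}^{-4}]=\frac{n^2}{(n-2)(n-4)}$ and $\E_d[\norm{\bx_{|d-k}}^{-2}]\geq1$. Also, $m\norm{\Sigma_d}=m/n\to0$. For $m\leq n$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt{m}+t$ of $\sqrt{n}$ with probability at least $1-2e^{-t^2/2}$ \citep[Thm.~II.13]{davidson2001}. Taking $t=\sqrt{m}$, the Gram matrix $K$ of the vectors $\bx_{i|d-k}$ satisfies $\norm{K-I}\pto0$. This gives condition~2 and $\norm{E}\leq2\norm{K-I}\pto0$. Thus \thmref{thm:regression} applies, and so does \thmref{thm:noise} when the labels are binary and randomly flipped.
\end{example}

\section{Discussion}\label{sec:discussion}

The weighted square and squared hinge losses arise for the same reason: each measures the squared norm that the high-dimensional block must spend to cover the residuals. Once this is written as a bound on $\norm{\hat{\bw}}$, both characterizations follow from first and second moments.

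The argument has two limitations. First, \lemref{lem:smooth} is designed for brevity. The choice $\sigma^2=2B/\log m$ gives a rate of only $O(1/\log m)$, which suffices for the asymptotic theorems but is not sharp. Second, we weakened the condition $m\norm{E}\pto0$ in classification only when the loss grows in every direction. We have not determined the weakest condition on $\norm{E}$ under which \thmref{thm:main} holds in general.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of \lemref{lem:norm}}\label{app:norm}

The eigenvalues of $QQ^\top$ lie in $[1-\epsilon,1+\epsilon]$. Fix $\bv$, and let $\br\in\reals^m$ list the residuals $r(\bv)$ of the training examples, so that $\norm{\br}^2=m\hat{g}(\bv)$. If $(\bv,\bu)$ is feasible, then $|r_i|\leq|\bq_i^\top\bu|$ for all $i$, and hence
\begin{equation}\label{eq:necessary}
m\hat{g}(\bv)~\leq~\norm{Q\bu}^2~\leq~(1+\epsilon)\norm{\bu}^2~.
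\end{equation}
Conversely, $\bu=Q^\top(QQ^\top)^{-1}\br$ satisfies $Q\bu=\br$. For this choice $(\bv,\bu)$ is feasible, and
\begin{equation}\label{eq:sufficient}
\norm{\bu}^2~=~\br^\top(QQ^\top)^{-1}\br~\leq~\frac{m\hat{g}(\bv)}{1-\epsilon}~.
\end{equation}
The feasible set is thus nonempty, closed and convex, so $\hat{\bw}$ exists. The first inequality of the lemma follows from \eqref{eq:necessary} at $(\hat{\bv},\hat{\bu})$. The second follows from $\norm{\hat{\bw}}^2\leq\norm{\bv}^2+\norm{\bu}^2$ and \eqref{eq:sufficient}, since $\frac{1+\epsilon}{1-\epsilon}\leq1+4\epsilon$. \qed

\subsection{Proof of \lemref{lem:smooth}}\label{app:smooth}

Let $h=g_d-\hat{g}$, and let $\bxi\sim\Ncal(\zero,\sigma^2I_k)$ be independent of the data. For fixed $s\in\reals$ and $\ba\in\reals^k$, Jensen's inequality and the bound $[s-t]_+\leq|[s]_+-t|$ give
\[
[s]_+^2~\leq~\E_{\bxi}\left[[s-\ba^\top\bxi]_+^2\right]~\leq~[s]_+^2+\sigma^2\norm{\ba}^2~.
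\]
Put $s=b-\ba^\top\bv$. Averaging the left inequality over $\Dcal_d$ and the right one over the training set, we get
\[
h(\bv)~\leq~\sigma^2\,\hat{\E}[\norm{\ba}^2]+\E_{\bxi}[h(\bv+\bxi)]~.
\]
The law of $\bv+\bxi$ has density $\exp\left((2\bv^\top\bxi-\norm{\bv}^2)/(2\sigma^2)\right)$ with respect to the law of $\bxi$, and this density has second moment $e^{\norm{\bv}^2/\sigma^2}$. By Cauchy--Schwarz, it follows that
\begin{equation}\label{eq:delta}
\Delta_B~\leq~\sigma^2\,\hat{\E}[\norm{\ba}^2]+e^{B/(2\sigma^2)}\sqrt{\E_{\bxi}[h(\bxi)^2]}~.
\end{equation}
For fixed $\bxi$, the value $\hat{g}(\bxi)$ is an average of $m$ i.i.d.\ terms with mean $g_d(\bxi)$. Since the fourth moment of $\Ncal(\mu,\tau^2)$ is at most $3(\mu^2+\tau^2)^2$, and $\sigma\leq1$,
\[
\E\,\E_{\bxi}[h(\bxi)^2]~\leq~\frac1m\,\E_d\,\E_{\bxi}\left[(b-\ba^\top\bxi)^4\right]~\leq~\frac{3M^2}{m}~.
\]
The bound follows by taking expectations in \eqref{eq:delta}, using Jensen's inequality and $\E_d[\norm{\ba}^2]\leq M$. For the last claim, let $d\to\infty$ and then $\sigma\to0$. \qed

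\subsection{Proof of \thmref{thm:main}}\label{app:main}

By condition~1, \lemref{lem:smooth} applies with some $M$ independent of $d$, and $g_d^*\leq g_d(\zero)\leq M$. Let $G$ be the event that $\hat{g}(\zero)\leq c^2$, that $m\epsilon\leq\frac12$, and that $\hat{g}$ has a minimizer $\bar{\bv}$ with $\norm{\bar{\bv}}\leq c$. By conditions 2, 3, 5 and \eqref{eq:eps}, $\Pr(G)\to1$. On $G$ the predictor exists by \lemref{lem:norm}, and \eqref{eq:tail} with condition~4 gives the second limit in the theorem.

On $G$, apply \lemref{lem:norm} at $\bar{\bv}$ and use $\hat{g}(\bar{\bv})\leq\hat{g}(\zero)$:
\[
\norm{\hat{\bv}}^2+m\left(\hat{g}(\hat{\bv})-\hat{g}(\bar{\bv})\right)~\leq~2\norm{\bar{\bv}}^2+4m\epsilon\,\hat{g}(\bar{\bv})~\leq~4c^2~=:~B~.
\]
Both terms on the left are nonnegative, so each is at most $B$. Hence, for every fixed $\bv$,
\[
\mathbf{1}_G\cdot g_d(\hat{\bv})~\leq~\hat{g}(\bv)+\frac{B}{m}+\Delta_B~.
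\]
This also holds outside $G$, where the left side is read as zero. Take expectations, use $\E[\hat{g}(\bv)]=g_d(\bv)$ and \lemref{lem:smooth}, and take the infimum over $\bv$:
\begin{equation}\label{eq:final}
\E\left[\mathbf{1}_G\cdot g_d(\hat{\bv})\right]~\leq~g_d^*+o(1)~.
\end{equation}
The nonnegative random variable $\mathbf{1}_G\cdot(g_d(\hat{\bv})-g_d^*)$ therefore has mean at most $M(1-\Pr(G))+o(1)$, which tends to $0$. Markov's inequality gives the first limit. No estimate depended on $k$. \qed

\subsection{Proof of \thmref{thm:noise}}

Take $M$ as above and $B=(3c^2+2)/\lambda$. Since $\epsilon\pto0$, there are numbers $\delta_d\in(0,\frac12]$ with $\delta_d\to0$ and $\Pr(\epsilon\leq\delta_d)\to1$. Now let $G$ be the event that $\hat{g}(\zero)\leq c^2$, $\epsilon\leq\delta_d$ and $\Delta_B\leq1$. By condition~2 and \lemref{lem:smooth}, $\Pr(G)\to1$.

On $G$, \lemref{lem:norm} at $\zero$ gives $\hat{g}(\hat{\bv})\leq3c^2$, so by convexity $\hat{g}\leq3c^2$ on the segment from $\zero$ to $\hat{\bv}$. On the sphere $\norm{\bv}^2=B$, we have $\hat{g}\geq\lambda B-1>3c^2$. The segment thus misses the sphere, and $\norm{\hat{\bv}}^2<B$. By the growth condition, $g_d$ has a minimizer $\bv_d^*$, and $\lambda\norm{\bv_d^*}^2\leq g_d^*\leq M$. \lemref{lem:norm} at $\bv_d^*$ now gives
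\[
\mathbf{1}_G\cdot g_d(\hat{\bv})~\leq~(1+4\delta_d)\,\hat{g}(\bv_d^*)+\frac{2M}{\lambda m}+\Delta_B~.
\]
Taking expectations yields \eqref{eq:final}. Both limits follow from \eqref{eq:final} and \eqref{eq:tail} as before. \qed

\subsection{Proof of \thmref{thm:regression}}

By \eqref{eq:eps}, $\epsilon\pto0$. With probability tending to $1$ we have $\hat{g}(\zero)\leq c^2\,\hat{\E}[y^2]$, so $\hat{g}(\zero)$ is bounded in probability. Existence and the second limit now follow from \lemref{lem:norm} and \eqref{eq:tail}.

Let $\hat{H}=\hat{\E}[\ba\ba^\top]$, and let $\bv_d^*=H_d^{-1}\E_d[b\ba]$ be the vector in the statement, which is bounded by condition~1. Chebyshev's inequality gives $\norm{\hat{H}-H_d}\pto0$ and $\norm{\hat{\E}[b\ba]-\E_d[b\ba]}\pto0$. So for some fixed $\lambda>0$, with probability tending to $1$ we have $\lambda_{\min}(\hat{H})\geq\lambda$. The minimizer $\bar{\bv}=\hat{H}^{-1}\hat{\E}[b\ba]$ of $\hat{g}$ then satisfies $\lambda\norm{\bar{\bv}-\bv_d^*}\leq\norm{\hat{\E}[b\ba]-\hat{H}\bv_d^*}\pto0$. Finally, $\hat{g}$ is quadratic with Hessian $2\hat{H}$, so \lemref{lem:norm} at $\bar{\bv}$ gives
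\[
\lambda\norm{\hat{\bv}-\bar{\bv}}^2~\leq~\hat{g}(\hat{\bv})-\hat{g}(\bar{\bv})~\leq~\frac{2\norm{\bar{\bv}}^2}{m}+4\epsilon\,\hat{g}(\zero)~\pto~0~.
\]
Hence $\norm{\hat{\bv}-\bv_d^*}\pto0$. \qed

\end{document}
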